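\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\TT}{\mathbb{T}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}
\title{Limiting Behaviors of Gradient Descent Ascent on Convex Quartic Programs Can Approximate Any Smooth Flow on a Torus}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
On convex-concave minimax problems, the familiar ways for gradient descent ascent (GDA) to fail are to spiral outward or to approach a limit cycle. We show that much more can happen, however small the stepsize. Given a trigonometric polynomial vector field $X$ on a torus, we construct a strictly convex quartic program with linear equality constraints that has the following property. For every sufficiently small constant stepsize $s$, GDA on the Lagrangian has an attracting invariant torus, at distance of order $\sqrt s$ from the solution, on which the phases of the iterates follow a vector field within $O(s)$ of $X$. With small stepsizes, alternating GDA and the extragradient method converge on the same problem from any given bounded set. More generally, for small stepsize and regularization, every consistent explicit one-step method either converges on this problem or has such a torus, according to whether it is stable on the regularized scalar game $xy$. As a consequence, there is a fixed convex quartic program on which GDA, at every small stepsize and from most Gaussian initializations, stays bounded and has a positive Lyapunov exponent. Four is the least degree at which the iteration can be nonlinear on a convex-concave polynomial.
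\end{abstract}

\section{Introduction}
We study the long-run behavior of first-order methods for minimax problems of the form
\begin{equation}\label{eq:minimax}
\min_x\max_y\ L(x,y)=f(x)+y^TBx+\frac{\alpha}{2}\|x\|^2-\frac{\alpha}{2}\|y\|^2 ,
\end{equation}
where $f$ is convex. When $\alpha=0$, this is the Lagrangian of the convex program $\min\{f(x):Bx=0\}$, a classical setting for descent ascent methods \citep{AHU}. A positive $\alpha$ adds L2 regularization, and a negative $\alpha$ allows slightly nonconvex-nonconcave problems. Write $z=(x,y)$ and $F=(F_x,F_y)=(\nabla_xL,-\nabla_yL)$. Three standard methods with stepsize $s>0$ are\\
Gradient Descent Ascent (GDA)
\[ z_{k+1}=z_k-sF(z_k), \]
Alternating Gradient Descent Ascent (AGDA)
\[ x_{k+1}=x_k-sF_x(x_k,y_k),\qquad y_{k+1}=y_k-sF_y(x_{k+1},y_k), \]
and the Extragradient Method (EGM)
\[ z_{k+1}=z_k-sF\bigl(z_k-sF(z_k)\bigr). \]

All three discretize the gradient flow $\dot z=-F(z)$. \citet{GLWM} showed that they can nevertheless have topologically different limiting behaviors on one problem, with one method diverging, another cycling and the third converging. They analyzed the local differences with the $O(s)$-resolution ODEs of \citet{Lu}. They also described, as a Hopf bifurcation, how a limit cycle shrinks to a point when regularization is added.

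This raises the question of which limiting behaviors a small stepsize can create. The question is sharpest for convex $f$ and $\alpha=0$. The gradient flow then never increases distances, and any complicated behavior must come from the discretization. One might expect only points, cycles and quasi-periodic motion. We prove that the discretization can approximate any smooth flow on a torus, already when $f$ has degree four.

\subsection{Our Contributions}
All results concern exact gradients and constant stepsizes. The dimension of our problems depends on the dynamics to be realized, but the problems do not depend on the stepsize.
\begin{enumerate}
\item {\bf Prescribed dynamics on convex programs.} For each trigonometric polynomial vector field $X$ on $\TT^d=(\RR/2\pi\ZZ)^d$, we construct a strictly convex quartic $f$ and a matrix $B$ on which the gradient flow converges globally. For every small $s$, GDA has an attracting invariant torus of dimension $d+1$ and radius of order $\sqrt s$. On this torus, $d$ of the angles perform Euler steps of length of order $s^3$ for a vector field within $O(s)$ of $X$ in the Lipschitz norm. The basin contains an open set that is independent of $s$ (Theorem~\ref{thm:main}).

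\item {\bf An exact threshold for a family of methods.} The same problem serves for every consistent explicit one-step method, including GDA, AGDA, EGM and explicit Runge--Kutta methods. For small $s$ and $|\alpha|$, the torus is present if the method spirals outward on the regularized scalar game $xy$. Otherwise the method converges from any bounded set fixed in advance.

\item {\bf A direct transition from convergence to chaos.} For each such method there is a convex quartic program on which, for small $s$ and $|\alpha|$ on the unstable side of the threshold, most Gaussian initializations give bounded trajectories with a positive Lyapunov exponent (Theorem~\ref{thm:chaos}). For GDA this covers $\alpha=0$ and strongly convex-strongly concave problems. In degree at most three, convexity-concavity makes all these iterations affine (Proposition~\ref{prop:degree}).
\end{enumerate}

\subsection{Related Works}

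\paragraph{Convex-concave dynamics.}
The limiting solutions of a smooth convex-concave gradient flow satisfy a linear ODE \citep{HL}. AGDA has bounded orbits on bilinear games \citep{BGP}. Partial curvature generically gives local convergence \citep{WC}, and GDA can be made to converge by suitable time-varying stepsizes of both signs \citep{SA}. When a flow has a stable attracting set, its one-step discretizations have attracting sets nearby \citep{KL}. Our results describe what can happen inside these sets when the flow converges to a point.

\paragraph{Cycling and chaos in optimization.}
Attracting cycles on nonconvex-nonconcave problems are studied by \citet{GLWM} and \citet{HMC}. \citet{CP} prove Lyapunov chaos for online learning in bilinear zero-sum games through the expansion of volume in the dual space. Gradient descent can be chaotic when its stepsize is large \citep{GDT,LM}. We know of no earlier example in which GDA has bounded chaotic trajectories on a fixed convex-concave problem at every small stepsize.

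\paragraph{Realizing prescribed dynamics.}
Results of this type go back to the work of \citet{Smale76} on competing species. The closest result in game dynamics is that of \citet{AFP}, who approximate arbitrary systems by continuous-time replicator dynamics in general-sum matrix games. In those works the complexity belongs to the flow itself. Giving each Fourier mode of a torus its own coordinate, as we do, is a device used by \citet{TdL} for the Euler equations.

\paragraph{Coupled oscillators.}
The idea that several Hopf bifurcations produce a torus, on which a small perturbation can create a strange attractor, is due to \citet{RT}. Our analysis uses standard normal form and cone arguments together with phase reduction \citep{Kuramoto}, and our coupling has a phase lag like that of \citet{SK}. The new point is that all the required couplings can be produced by a convex quartic under linear constraints.

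\section{A Convex Program Built from a Vector Field}\label{sec:construction}
We identify $\CC^n$ with $\RR^{2n}$. Gradients and orthogonality refer to the real inner product $\ip{\xi}{\xi'}=\re\sum_j\bar\xi_j\xi_j'$. The standard basis of $\RR^d$ is $\mathbf e_1,\dots,\mathbf e_d$. All proofs are in Appendix~\ref{app:proofs}.

Fix a vector field $X$ on $\TT^d$ whose components are real trigonometric polynomials. We begin by writing it in a special form.

\begin{lemma}\label{lem:rep}
There are complex trigonometric polynomials $P_1,\dots,P_q$ on $\TT^d$ such that
\begin{equation}\label{eq:rep}
X=\sum_{l=1}^q\re\bigl[(1+i)\,\overline{P_l}\,\nabla P_l\bigr].
\end{equation}
\end{lemma}

Choose $N\ge1$ such that the grid $\mathsf G=\{-N,\dots,N\}^d$ contains all their frequencies. Write $P_l(\theta)=\sum_{m\in\mathsf G}\hat P_l(m)e^{im\cdot\theta}$, $P=(P_1,\dots,P_q)$ and $n=|\mathsf G|$. The primal variable is $x=(u,h)\in\CC^{\mathsf G}\times\CC^q$, and the dual variable is $y\in\CC^{\mathsf G}$. Define
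\[
\Psi(u)=\sum_{\substack{j,k,j',k'\in\mathsf G\\ j-k=j'-k'}}|u_j\bar u_k-u_{j'}\bar u_{k'}|^2,
\qquad
\psi_l(u)=\sqrt n\,\|u\|^2\sum_{m\in\mathsf G}\hat P_l(m)u_m .
\]
For a small $\varepsilon>0$, our program is
\begin{equation}\label{eq:program}
\text{minimize}\quad f(u,h)=\tfrac14\bigl(\|u\|^2+\|h\|^2\bigr)^2+\tfrac12\|h\|^2+\varepsilon\Psi(u)+\varepsilon\ip{h}{\psi(u)}
\quad\text{subject to}\quad u=0 .
\end{equation}
The coupling term in \eqref{eq:minimax} is thus $\ip yu$.

The design is as follows. Each pair $(u_m,y_m)$ is an oscillator. GDA feeds it energy, and the first quartic term limits the total amplitude. The penalty $\Psi$ makes the amplitudes equal and the phases affine in $m$, so that $u_m\approx re^{i(\varphi+m\cdot\theta)}/\sqrt n$. It leaves the slope $\theta$ undetermined. The variables $h$ are strongly damped and follow $\psi(u)$ with a lag. The force they exert on $u$ moves $\theta$ according to \eqref{eq:rep}, where the factor $1+i$ records the lag. Without the imaginary part, \eqref{eq:rep} could only be a gradient field.

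To state the properties we need, let
\[
u_*=n^{-1/2}(1,\dots,1),\qquad g(\varphi,\theta)=\operatorname{diag}\bigl(e^{i(\varphi+m\cdot\theta)}\bigr)_{m\in\mathsf G},\qquad f_0(u)=f(u,0).
\]
The function $f_0$ is invariant under every $g(\varphi,\theta)$, and $\psi(g(0,\theta)u_*)=P(\theta)$. Let $m_ju_*$ denote the vector with entries $m_j/\sqrt n$. The vectors $u_*,\,iu_*,\,im_1u_*,\dots,im_du_*$ are mutually orthogonal. We write $\mathcal N$ for their orthogonal complement and put $\kappa=\|m_ju_*\|^2=N(N+1)/3$.

\begin{lemma}\label{lem:program}
For all small $\varepsilon>0$, the following hold.
\begin{enumerate}
\item The quartic $f$ is strictly convex. For $\alpha=0$, the origin is the unique saddle point of \eqref{eq:minimax}, and it is globally asymptotically stable for the gradient flow.
\item $\nabla f_0(cu_*)=|c|^2cu_*$ for all $c\in\CC$.
\item The operator $S=\nabla^2f_0(u_*)-I$ is positive semidefinite and satisfies $Su_*=2u_*$. Its kernel is the real span of $iu_*,im_1u_*,\dots,im_du_*$.
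\end{enumerate}
\end{lemma}
We fix such an $\varepsilon$ and set $c_0=\varepsilon^2/(4\kappa)$.

\section{The Attractors of the Discrete-Time Algorithms}\label{sec:attractors}
Section~\ref{sec:methods} defines the algorithms, and Section~\ref{sec:main} states the main theorem. Section~\ref{sec:reduction} gives the two reductions on which its proof rests.

\subsection{Consistent Methods and Their Growth Rate}\label{sec:methods}
\begin{definition}\label{def:method}
A \emph{consistent method} is an update $z^+=T(z)$ with finitely many stages,
\[
z^{(j)}=z-s\sum_{l<j}D_{jl}F(z^{(l)}),\qquad T(z)=z-s\sum_jD_jF(z^{(j)}),\qquad\sum_jD_j=I .
\]
Each coefficient $D_{jl}$ or $D_j$ multiplies the $x$ block by a fixed real number and the $y$ block by a fixed real number.
\end{definition}

GDA has one stage. EGM has $D_{21}=D_2=I$ and $D_1=0$. AGDA has $D_{21}=D_1=\operatorname{diag}(I,0)$ and $D_2=\operatorname{diag}(0,I)$.

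Throughout, $\delta=s+|\alpha|$. On the scalar game $xy+\frac\alpha2(x^2-y^2)$, a consistent method acts by a real matrix
\[
M=I+s\begin{bmatrix}-\alpha&-1\\1&-\alpha\end{bmatrix}+O(s^2).
\]
For small $\delta$, its eigenvalues are $\lambda$ and $\bar\lambda$, with $\lambda=1+is+O(s\delta)$. We define the \emph{growth rate}
\[
\mu=\frac1s\log|\lambda|^2=O(\delta).
\]
The method spirals outward on the scalar game exactly when $\mu>0$.

\subsection{Convergence or Prescribed Dynamics}\label{sec:main}
\begin{theorem}\label{thm:main}
Let $X$ be a trigonometric polynomial vector field on $\TT^d$, and consider \eqref{eq:minimax} for the program \eqref{eq:program}. Fix a consistent method and $R>0$. There are constants $\delta_0,C>0$ and a nonempty open set $\mathcal O$ such that the following hold for all $s>0$ and $\alpha\in\RR$ with $\delta\le\delta_0$.
\begin{enumerate}
\item Every trajectory with $\|z_0\|\le R$ satisfies $\limsup_k\|z_k\|^2\le C\max\{\mu,0\}$. In particular, it converges to the origin if $\mu\le0$.
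\item If $\mu>0$, the method has an asymptotically stable invariant set $\mathcal A$ that attracts every trajectory starting in $\mathcal O$. This set is a Lipschitz torus with angular coordinates $(\varphi,\theta)\in\TT\times\TT^d$, and $\mu/C\le\|z\|^2\le C\mu$ on it.
\item If $\mu>0$, the angles $\theta$ extend smoothly to a forward invariant neighborhood of $\mathcal A$. On this neighborhood, $\theta_j$ is within $C\delta$ of the phase difference $\arg(u_{\mathbf e_j}/u_0)$, and
\begin{equation}\label{eq:euler}
\theta(T(z))=\theta(z)+\tau\bigl[X(\theta(z))+E(z)\bigr],\qquad\tau=c_0s\mu^2,\qquad\|E(z)\|\le C\delta .
\end{equation}
On $\mathcal A$, the error $E$ is a function of $\theta$ alone, with Lipschitz constant at most $C\delta$.
\end{enumerate}
\end{theorem}

Take $\alpha=0$. GDA has $|\lambda|^2=1+s^2$, so parts 2 and 3 apply at every small stepsize, with $\mu\sim s$ and $\tau\sim c_0s^3$. AGDA has $|\lambda|^2=1$ and EGM has $|\lambda|^2=1-s^2+s^4$, so both converge. Greater accuracy need not help. Heun's second-order method has $|\lambda|^2=1+s^4/4$, so it also reproduces $X$.

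\begin{remark}
By Gronwall's inequality, \eqref{eq:euler} implies the following for every $t>0$ and $z_0\in\mathcal O$. For all large $k$ and all $j\le t/\tau$, the angles $\theta(z_{k+j})$ are within $C_t\delta$ of the solution of $\dot\theta=X(\theta)$ from $\theta(z_k)$ at time $j\tau$. Trigonometric polynomials are $C^1$-dense among smooth vector fields on $\TT^d$, and any smooth field on a closed ball in $\RR^d$ can be rescaled and extended to $\TT^d$. Hence all such fields are approximated to any prescribed accuracy.
\end{remark}

\subsection{Reduction to the Phase Dynamics}\label{sec:reduction}
Put $G=\nabla f_0$ and $\Gamma(u,h)=\varepsilon\nabla_u\ip h{\psi(u)}$. The gradient oracle is
\begin{equation}\label{eq:F}
\begin{aligned}
F_u&=y+\alpha u+G(u)+\Gamma(u,h)+\|h\|^2u,\qquad F_y=-u+\alpha y,\\
F_h&=(1+\alpha)h+\varepsilon\psi(u)+(\|u\|^2+\|h\|^2)h .
\end{aligned}
\end{equation}
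The first reduction separates the two directions of rotation and removes the cubic terms that average to zero. For $Z=(Z_+,Z_-)\in\CC^n\times\CC^n$, define
\[
G^0_\pm(Z)=\frac1{2\pi}\int_0^{2\pi}e^{\mp it}\,G\bigl(e^{it}Z_++e^{-it}Z_-\bigr)\,dt .
\]
Give the real coordinates of $u,y,Z$ weight one and those of $h$ weight three. We write $O_j$ for a finite sum of monomials of weight at least $j$, each multiplied by a smooth function. These functions, and their derivatives of each order, are bounded near the origin uniformly in $(s,\alpha)$.

\begin{prop}\label{prop:normal}
For small $\delta$, there are smooth coordinates $Z=Z(u,y)$ on a fixed neighborhood of the origin in which the method reads
\begin{align*}
Z_+^+&=\lambda Z_+-\tfrac s2\bigl[G_+(Z)+Q(Z)+\Gamma(Z_++Z_-,h)+\delta O_5+O_7\bigr],\\
Z_-^+&=\bar\lambda Z_--\tfrac s2\bigl[G_-(Z)+O_5\bigr],\\
h^+&=h-s\bigl[h+\varepsilon\psi(Z_++Z_-)+\delta O_3+O_5\bigr].
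\end{align*}
The change of coordinates satisfies $Z_\pm=\frac12(u\pm iy)+\delta O_1+O_3$, commutes with every $g(\varphi,\theta)$, and converges as $\delta\to0$. The maps $G_\pm$ are homogeneous cubics with coefficients within $O(\delta)$ of those of $G_\pm^0$, and $Q$ is a homogeneous quintic with bounded coefficients. All three commute with every $g(\varphi,\theta)$ and send $\CC u_*\times\CC u_*$ into $\CC u_*$. Moreover, $G_+$ is even in $Z_-$ and $G_-$ is odd in $Z_-$.
\end{prop}

The second reduction uses polar coordinates. The torus of matrices $g(\varphi,\theta)$ acts freely on the orbit of $u_*$. By the tubular neighborhood theorem, the formulas
\begin{equation}\label{eq:polar}
Z_+=r\,g(\varphi,\theta)(u_*+a),\qquad Z_-=r\,g(\varphi,\theta)\,b,\qquad h=r^3e^{i\varphi}\eta
\end{equation}
define coordinates for $r>0$, small $a\in\mathcal N$, $b\in\CC^n$ and $\eta\in\CC^q$. Set
\[
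\rho=r^2,\qquad v=(a,b),\qquad\eta_*(\theta)=-\frac{\varepsilon P(\theta)}{1+i},\qquad\zeta=\eta-\eta_*(\theta),\qquad\sigma=\delta+\rho+\|v\|+\|\zeta\| .
\]
We need to differentiate the remainders in these coordinates, so we use $O(\cdot)$ in the following strong sense. If $p$ is a polynomial in $\delta,\rho,\|v\|,\|\zeta\|$, then $O(p)$ is a finite sum of terms. Each term is a monomial of $p$, with every factor $\|v\|$ or $\|\zeta\|$ replaced by a real coordinate of that vector, times a smooth function of $(r,\theta,v,\zeta)$. These functions have $C^1$ norms bounded uniformly in $(s,\alpha)$.

\begin{prop}\label{prop:polar}
For small $\sigma$, the updates of $(\theta,\rho,v,\zeta)$ do not depend on $\varphi$, and
\begin{align}
\theta^+&=\theta+c_0s\rho^2X(\theta)+s\rho\,O\bigl((\rho+\|v\|)\sigma\bigr),\label{eq:theta}\\
\log\rho^+&=\log\rho+s\mu-s\rho+s\rho\,O(\sigma),\label{eq:rho}\\
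v^+&=U(I-s\rho H)v+s\rho\,O(\rho+\|v\|\sigma),\label{eq:v}\\
\zeta^+&=(1-s-is)\zeta+s\,O(\delta+\rho+\|v\|).\label{eq:zeta}
\end{align}
Here $U(a,b)=(a,\bar\lambda b/\lambda)$ is an isometry, and $H$ is a fixed symmetric positive definite operator.
\end{prop}

These equations have three time scales. The variable $\zeta$ relaxes in about $1/s$ iterations. The variables $\rho$ and $v$ relax in about $1/(s\mu)$ iterations, with $\rho$ settling near $\mu$. The angles $\theta$ need about $1/(s\mu^2)$ iterations to move appreciably. This separation yields the invariant torus.

\section{Phase Transitions between Convergence and Chaos}\label{sec:chaos}
A direct calculation on the scalar game gives, up to errors $O(s\delta^2)$,
\[
\mu_{\rm GDA}=s-2\alpha,\qquad\mu_{\rm AGDA}=-2\alpha,\qquad\mu_{\rm EGM}=-s-2\alpha .
\]
The critical regularization, at which $\mu=0$, is therefore about $s/2$ for GDA, exactly $0$ for AGDA, and about $-s/2$ for EGM. These are the thresholds that the $O(s)$-resolution ODEs of \citet{GLWM} predict.

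As $\alpha$ increases to the threshold, $\mathcal A$ shrinks at the square-root rate of a supercritical Hopf bifurcation. In the Hopf bifurcations that those authors analyze, a single pair of eigenvalues crosses. Here $2n$ pairs cross together, and the attractor carries the dynamics of $X$ until it collapses. Choosing $X$ to be chaotic gives the following result.

\begin{theorem}\label{thm:chaos}
Fix a consistent method and $\gamma\in(0,1)$. There are a strictly convex quartic $f$, a matrix $B$, constants $\delta_0,c>0$, and a set $\mathcal S$ of standard Gaussian measure at least $1-\gamma$ such that the following holds whenever $\delta\le\delta_0$ and $z_0\in\mathcal S$. If $\mu\le0$, the trajectory of the method on \eqref{eq:minimax} converges to the origin. If $\mu>0$, it is bounded and has a positive Lyapunov exponent:
\[
\liminf_{k\to\infty}\frac1k\log\|\nabla T^k(z_0)\|\ge c\,s\mu^2 .
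\]
\end{theorem}

For GDA, $\mu>0$ is equivalent to $s>2\alpha/(1+\alpha^2)$. When $\alpha>0$, the classical contraction estimate guarantees convergence for $s<2\alpha/\ell^2$, where $\ell$ is a Lipschitz constant of $F$. In our examples $\ell=1+O(\delta)$ on a ball containing the attractor. Chaos thus begins asymptotically at the point where that guarantee ends.

The degree cannot be lowered, even if general couplings between $x$ and $y$ are allowed.

\begin{prop}\label{prop:degree}
A convex-concave polynomial of degree at most three has degree at most two. Every consistent method is therefore an affine iteration on it.
\end{prop}

\begin{remark}
Our examples have purely imaginary eigenvalues of $\nabla F$ at the solution. This is necessary for local convergence to fail at every small stepsize on a fixed convex-concave problem. Indeed, convexity-concavity places all eigenvalues in the closed right half-plane, and if they lie in the open half-plane, every consistent method converges locally for small $s$.
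\end{remark}

\section{Conclusion}
Convexity and a small stepsize keep GDA close to the solution of our programs, but they leave its motion there essentially unrestricted. On convex quartic programs with linear constraints, that motion can approximate any smooth flow on a torus. The same is true of every consistent method that spirals outward on the scalar bilinear game, and regularization can turn chaos directly into convergence. We have not shown that the torus attracts almost every initial point, and our problems may have other attractors. The smallest dimension in which chaos occurs, and the effects of momentum and stochastic gradients, remain open.

\appendix
\section{Deferred Proofs}\label{app:proofs}
The positive constants $c$ and $C$ may change from line to line. They may depend on the problem and the method, but not on $s$ or $\alpha$.

\subsection{Proof of Lemma~\ref{lem:rep}}
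Call a field representable if it has the form \eqref{eq:rep}. Sums of representable fields are representable. The polynomial $te^{im\cdot\theta}$ with $t\in\RR$ represents $-t^2m$. Taking $m=\pm\mathbf e_j$ shows that all constant fields are representable.

Now let $\chi=\beta e^{im'\cdot\theta}$ and $p=e^{im\cdot\theta}(1+\chi)$, with $\beta\in\CC$ and $m,m'\in\ZZ^d$. Then $\bar p\,\nabla p=im|1+\chi|^2+im'(\chi+|\beta|^2)$, so
\[
\re\bigl[(1+i)\bar p\,\nabla p\bigr]=\text{constant}-2m\re\chi+m'\re[(i-1)\chi].
\]
Add the field for $m=-\mathbf e_j$ with coefficient $\beta$ to the field for $m=0$ with coefficient $-\beta$. The last terms cancel, leaving a constant plus $2\re(\beta e^{im'\cdot\theta})\,\mathbf e_j$. Every trigonometric polynomial field is a finite sum of such terms and a constant. \qed

\subsection{Proof of Lemma~\ref{lem:program}}
1. The Hessian of $\frac14\|x\|^4$ is at least $\|x\|^2I$. The function $\Psi(u)+\ip h{\psi(u)}$ is a homogeneous quartic, so its Hessian has norm at most $C\|x\|^2$. For small $\varepsilon$ we get $\nabla^2f(x)\succeq\frac12\|x\|^2I$. Hence $f$ is strictly convex, and since $\nabla f(0)=0$, we have $\ip{\nabla f(x)}x>0$ for $x\ne0$.

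Along the gradient flow with $\alpha=0$, we have $\frac d{dt}\|z\|^2=-2\ip{\nabla f(x)}x$. A solution with $x\equiv0$ has $y=-\dot u=0$. LaSalle's invariance principle gives global asymptotic stability of the origin, which is therefore the only saddle point.

2. The function $\Psi$ is nonnegative and vanishes on $\CC u_*$, so its gradient vanishes there.

3. We have $S\xi=2\ip{u_*}\xi u_*+\varepsilon\nabla^2\Psi(u_*)\xi$ and
\[
\ip\xi{\nabla^2\Psi(u_*)\xi}=\frac2n\sum_{j-k=j'-k'}|\xi_j+\bar\xi_k-\xi_{j'}-\bar\xi_{k'}|^2 .
\]
Suppose that the sum vanishes. The terms with $j=k$ show that $\re\xi_m$ is constant in $m$. The terms with $j-k=\mathbf e_l$ show that $\operatorname{Im}\xi_m$ has constant increments in each coordinate direction, so it is affine in $m$. The converse is immediate. Thus $\nabla^2\Psi(u_*)$ is positive semidefinite with kernel $\mathcal N^\perp$, and the claims follow. \qed

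\subsection{Proof of Proposition~\ref{prop:normal}}
Let $T^0$ be the same method applied to the problem in $(u,y)$ with $f_0$ in place of $f$. By \eqref{eq:F} and induction over the stages, the $(u,y)$ part of each stage of $T$ differs from the corresponding stage of $T^0$ by $sO_5$, and its $h$ part is $h+sO_3$. Since $\sum_jD_j=I$,
\begin{equation}\label{eq:split}
\begin{aligned}
(u^+,y^+)&=T^0(u,y)-s\bigl(\Gamma(u,h),0\bigr)+s^2O_5+sO_7,\\
h^+&=h-s\bigl(h+\varepsilon\psi(u)\bigr)+s\delta O_3+sO_5,\\
T^0(u,y)&=M(u,y)-s\bigl(G(u),0\bigr)+s^2O_3 .
\end{aligned}
\end{equation}
Here $M$ acts on each pair $(u_m,y_m)$.

Call a map of $\CC^n\times\CC^n$ \emph{symmetric} if it commutes with every $g(\varphi,\theta)$, acting on both factors, and preserves $\CC u_*\times\CC u_*$. The map $T^0$ is symmetric, by the invariance of $f_0$ and part 2 of Lemma~\ref{lem:program}. Compositions, local inverses and homogeneous Taylor terms of symmetric maps are symmetric. Symmetric maps are odd, because $g(\pi,0)=-I$.

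The matrix $(M-I)/s$ is within $O(\delta)$ of a matrix with simple eigenvalues $\pm i$ and left eigenvectors $\frac12(1,\pm i)$. Its own left eigenvectors therefore give symmetric linear coordinates $Y_\pm=\frac12(u\pm iy)+\delta O_1$ in which $M=\operatorname{diag}(\lambda,\bar\lambda)$. Put $\lambda_+=\lambda$ and $\lambda_-=\bar\lambda$. In these coordinates $T^0$ is
\[
Y_\pm^+=\lambda_\pm Y_\pm-\tfrac s2\,C_\pm(Y)+sO_5,
\]
where the cubic $C_\pm(Y)$ has coefficients within $O(\delta)$ of those of $G(Y_++Y_-)$. Expand
\[
C_\pm(e^{it}Y_+,e^{-it}Y_-)=\sum_{k\in\{-3,-1,1,3\}}e^{ikt}C_{\pm,k}(Y).
\]
The coefficients are averages in $t$, so they inherit the symmetries. Write $\lambda=|\lambda|e^{i\omega}$ and define
\[
Z_\pm=Y_\pm+\sum_{k\ne\pm1}\beta_{\pm,k}\,C_{\pm,k}(Y),\qquad
\beta_{\pm,k}=\frac{s/2}{|\lambda|^3e^{ik\omega}-\lambda_\pm}.
\]
The sum omits only $k=1$ for the upper sign and only $k=-1$ for the lower sign. The denominator equals $s[i(k\mp1)+O(\delta)]$, so $\beta_{\pm,k}$ is bounded and converges as $\delta\to0$. Thus $Y\mapsto Z$ is a symmetric diffeomorphism on a fixed neighborhood of the origin, with uniformly smooth inverse.

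Under $T^0$, we have $C_{\pm,k}(Y^+)=|\lambda|^3e^{ik\omega}C_{\pm,k}(Y)+sO_5$. By the choice of $\beta_{\pm,k}$,
\[
Z_\pm^+=\lambda_\pm Z_\pm-\tfrac s2\,G_\pm(Z)+sO_5,\qquad G_+=C_{+,1},\quad G_-=C_{-,-1}.
\]
The coefficients of $G_\pm$ are within $O(\delta)$ of those of $G^0_\pm$. The conjugated map is symmetric, and hence odd. So the remainder in its first component is $-\frac s2Q(Z)+sO_7$, for a quintic $Q$ with the stated symmetries.

We now restore the terms of \eqref{eq:split} that distinguish $T$ from $T^0$. They change each $Y^+_\pm$ by $-\frac s2\Gamma(u,h)+s\delta O_5+sO_7$. Since $Z-Y$ is cubic, they change $Z_\pm^+$ by the same amount up to $sO_7$. Substituting $u=Z_++Z_-+\delta O_1+O_3$ into $\Gamma$ and $\psi$ gives the three equations.

Finally, $(Z_+,-Z_-)=i\,(e^{-i\pi/2}Z_+,e^{i\pi/2}Z_-)$. Therefore
\[
G_\pm(Z_+,-Z_-)=ie^{\mp i\pi/2}G_\pm(Z)=\pm G_\pm(Z),
\]
which is the parity claim. \qed

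\subsection{Proof of Proposition~\ref{prop:polar}}
The method commutes with multiplication of $(u,h,y)$ by $e^{i\varphi}$, so we may take $\varphi=0$. Write $g=g(0,\theta)$. In the coordinates \eqref{eq:polar}, a term $O_j$ is $r^j$ times a uniformly smooth function. Every expansion below is Taylor's formula with integral remainder, so the remainders have the strong form required.

\paragraph{The component $Z_+$.}
By Proposition~\ref{prop:normal} and Lemma~\ref{lem:program},
\[
G_+(u_*,0)+\rho Q(u_*,0)=c_\rho u_*
\]
for a complex number $c_\rho=1+O(\delta+\rho)$. We have $G_+^0(Z_+,0)=G(Z_+)$, whose derivative at $u_*$ is $I+S$. Also $G_+$ is even in $Z_-$, so it has no term linear in $b$. Consequently,
\[
\frac{g^{-1}Z_+^+}r=\lambda(u_*+a)-\frac{s\rho}2\bigl[c_\rho(u_*+a)+\Delta\bigr],
\]
where
\begin{equation}\label{eq:Delta}
\Delta=Sa+\rho\,g^{-1}\Gamma\bigl(gu_*,\eta_*(\theta)\bigr)+O\bigl((\rho+\|v\|)\sigma\bigr).
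\end{equation}
Put $\lambda'=\lambda-s\rho c_\rho/2$ and $\xi=-s\rho\Delta/(2\lambda')$. Then
\[
Z_+^+=r\lambda'g\,(u_*+a+\xi),\qquad\xi=-\frac{s\rho}2\Delta+s\rho\,O\bigl((\rho+\|v\|)\sigma\bigr).
\]

Write $u_*+a+\xi=e^{t}g(\varphi',\theta')(u_*+a^+)$, and let $\Pi$ be the orthogonal projection onto $\mathcal N$. Differentiating the polar coordinates at $u_*$ gives
\[
t=\ip{u_*}\xi,\qquad\varphi'=\ip{iu_*}\xi,\qquad\theta_j'=\frac{\ip{im_ju_*}\xi}\kappa,\qquad a^+=a+\Pi\xi .
\]
Each formula holds up to an error of order $\|\xi\|(\|a\|+\|\xi\|)$, which is $s\rho\,O((\rho+\|v\|)\sigma)$. In particular, $t$, $\varphi'$ and $\theta'$ are $s\rho\,O(\rho+\|v\|)$. The new coordinates are
\[
r^+=r|\lambda'|e^t,\qquad\varphi^+=\arg\lambda'+\varphi',\qquad\theta^+=\theta+\theta'.
\]
Since $\log|\lambda'|^2=s\mu-s\rho+s\rho\,O(\delta+\rho)$, we obtain \eqref{eq:rho}.

By Lemma~\ref{lem:program}, $S$ preserves $\mathcal N$ and is positive definite there. Hence \eqref{eq:Delta} gives
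\begin{equation}\label{eq:a}
a^+=a-\frac{s\rho}2Sa+s\rho\,O(\rho+\|v\|\sigma),
\end{equation}
and the term $Sa$ does not contribute to $\theta'$. By the chain rule and $\psi(gu_*)=P(\theta)$,
\[
\ip{im_ju_*}{g^{-1}\Gamma(gu_*,\eta_*)}=\varepsilon\ip{\eta_*}{\partial_jP}
=-\frac{\varepsilon^2}2\sum_l\re\bigl[(1+i)\overline{P_l}\,\partial_jP_l\bigr]=-\frac{\varepsilon^2}2X_j .
\]
Multiplying by $-s\rho^2/(2\kappa)$ yields \eqref{eq:theta}.

\paragraph{The component $Z_-$.}
The map $G_-$ vanishes when $Z_-=0$. Since $G(e^{it}u)=e^{it}G(u)$, the derivative of $G^0_-$ in $Z_-$ at $(u_*,0)$ is
\[
\frac1{2\pi}\int_0^{2\pi}e^{2it}(I+S)e^{-2it}\,dt=I+\tilde S,\qquad\tilde S=\tfrac12(S-iSi).
\]
The operator $\tilde S$ is symmetric, and $2\ip b{\tilde Sb}=\ip b{Sb}+\ip{ib}{S(ib)}$. Vectors in $\ker S$ have purely imaginary entries, so $b$ and $ib$ both lie in $\ker S$ only if $b=0$. Thus $\tilde S$ is positive definite. We have
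\[
b^+=\frac{e^{-t}g(\varphi',\theta')^{-1}}{\lambda'}\Bigl[\bar\lambda b-\frac{s\rho}2\bigl((I+\tilde S)b+O(\rho+\|v\|\sigma)\bigr)\Bigr].
\]
The prefactor is $\lambda^{-1}[1+s\rho/2+s\rho\,O(\sigma)]$, so
\[
b^+=\frac{\bar\lambda}\lambda\Bigl(b-\frac{s\rho}2\tilde Sb\Bigr)+s\rho\,O(\rho+\|v\|\sigma).
\]
Together with \eqref{eq:a}, this is \eqref{eq:v} with $H=\frac12\operatorname{diag}(S|_{\mathcal N},\tilde S)$.

\paragraph{The component $h$.}
We have $e^{-i\varphi^+}(r/r^+)^3=1-is+s\,O(\delta+\rho)$. The last equation of Proposition~\ref{prop:normal} then gives
\[
\eta^+=\eta-s\bigl[(1+i)\eta+\varepsilon P(\theta)\bigr]+s\,O(\delta+\rho+\|v\|).
\]
The bracket equals $(1+i)\zeta$, and $\eta_*(\theta^+)-\eta_*(\theta)=s\,O(\rho)$. This proves \eqref{eq:zeta}. \qed

\subsection{Proof of Theorem~\ref{thm:main}}\label{app:main}

\paragraph{Step 1: boundedness and convergence.}
Let $u_t=e^{it}Z_++e^{-it}Z_-$. Euler's identity for the quartic form $f_0$ and Jensen's inequality give
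\[
\ip{Z_+}{G_+^0}+\ip{Z_-}{G_-^0}=\frac1{2\pi}\int_0^{2\pi}4f_0(u_t)\,dt\ge\frac1{2\pi}\int_0^{2\pi}\|u_t\|^4\,dt\ge\|Z\|^4 .
\]
Set $\mathcal E=\|Z\|^2+\|h\|^2$. Near the origin, $O_3$ is bounded by $C(\|Z\|^3+\|h\|)$, and $O_5$ is bounded by $C(\|Z\|^5+\|Z\|^2\|h\|+\|h\|^2)$. Also $\|Z\|^3\|h\|\le\|Z\|(\|Z\|^4+\|h\|^2)$. Taking squared norms in Proposition~\ref{prop:normal} therefore gives
\[
\mathcal E^+\le\mathcal E+(|\lambda|^2-1)\|Z\|^2-s\bigl(1-C\delta-C\sqrt{\mathcal E}\bigr)\bigl(\|Z\|^4+\|h\|^2\bigr).
\]
Put $\mu_+=\max\{\mu,0\}$. For small $\delta$ and $\mathcal E\le\mathcal E_0$, where $\mathcal E_0\le1$ is a small fixed constant, it follows that
\[
\mathcal E^+\le\mathcal E+2s\mu_+\mathcal E-\tfrac s4\mathcal E^2 .
\]
The right side is increasing on $[0,\mathcal E_0]$. If $8\mu_+\le\mathcal E_0$, its iterates from $\mathcal E_0$ decrease to $8\mu_+$. So $\{\mathcal E\le\mathcal E_0\}$ is forward invariant, and $\limsup_k\mathcal E(z_k)\le8\mu_+$ on it.

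This set contains a fixed ball about the origin. By Lemma~\ref{lem:program}, there is a time at which the unregularized gradient flow has carried $\{\|z\|\le R\}$ into the concentric ball of half that radius. On bounded sets, $T$ differs from an Euler step for this flow by at most $Cs\delta$. By Gronwall's inequality, the iterates stay within $O(\delta)$ of the flow up to that time. They therefore enter $\{\mathcal E\le\mathcal E_0\}$ when $\delta$ is small. This proves part 1.

From now on assume $\mu>0$, and recall that $\mu\le C\delta$.

\paragraph{Step 2: a basin independent of the stepsize.}
For small $\sigma$, equations \eqref{eq:v} and \eqref{eq:zeta} imply
\begin{equation}\label{eq:contract}
\|v^+\|\le(1-cs\rho)\|v\|+Cs\rho^2,\qquad
\|\zeta^+\|\le(1-s/2)\|\zeta\|+Cs(\delta+\rho+\|v\|).
\end{equation}
Equation \eqref{eq:rho} implies
\[
s\bigl(\mu-\tfrac54\rho\bigr)\le\log(\rho^+/\rho)\le s\bigl(\mu-\tfrac34\rho\bigr).
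\]
Choose $\zeta_0$, then $v_0$, then $\rho_0$, then $\delta_0$, each sufficiently small in terms of the previous ones. These inequalities show that
\[
\mathcal U=\{0<\rho\le\rho_0,\ \|v\|\le v_0,\ \|\zeta\|\le\zeta_0\}
\]
is forward invariant. The coordinates converge as $\delta\to0$, so $\mathcal U$ contains a fixed open ball $\mathcal O$ for all small $\delta$.

Along a trajectory in $\mathcal U$, $\log\rho$ falls by at least $s\mu/2$ when $\rho\ge2\mu$, and rises by at least $3s\mu/8$ when $\rho\le\mu/2$. Each step changes it by at most $Cs$. So eventually $\rho$ remains in $[\mu/3,3\mu]$. The two inequalities in \eqref{eq:contract} then bound $\|v\|$ and $\|\zeta\|$, and eventually $\sigma\le C\delta$. From that point on, $\ell=\log(\rho/\mu)$ satisfies $|\ell^+-\ell+s\mu(e^\ell-1)|\le Cs\mu\delta$. Altogether,
\begin{equation}\label{eq:limsup}
\limsup\|v\|\le C\mu,\qquad\limsup\|\zeta\|\le C\delta,\qquad\limsup|\log(\rho/\mu)|\le C\delta .
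\end{equation}

\paragraph{Step 3: an absorbing tube.}
For constants $1\le K_1\le K_2\le K_3$ to be chosen, let
\[
w_1=\frac v{K_1\mu},\qquad w_2=\frac\zeta{K_2\delta},\qquad w_3=\frac{\log(\rho/\mu)}{K_3\delta},\qquad|w|=\max_j\|w_j\| .
\]
Let $\mathcal T=\{|w|\le1\}$, and assume that $K_3\delta$ is small. As functions of $(\theta,w)$ on $\mathcal T$, the quantities $\rho$, $\rho-\mu$, $v$ and $\zeta$ have $C^1$ norms at most $C\mu$, $CK_3\delta\mu$, $CK_1\mu$ and $CK_2\delta$, respectively. The $C^1$ norm of $r$ is bounded. Proposition~\ref{prop:polar} thus takes the form
\begin{equation}\label{eq:scaled}
\theta^+=\theta+\tau\bigl[X(\theta)+E_0(\theta,w)\bigr],\qquad w_j^+=A_jw_j+\nu_jE_j(\theta,w),\qquad\|A_j\|\le1-\nu_j .
\end{equation}
Here
\[
A_1=U(I-s\mu H),\qquad A_2=1-s-is,\qquad A_3=1-s\mu,\qquad(\nu_1,\nu_2,\nu_3)=(cs\mu,\ s/2,\ s\mu).
\]
With $C$ independent of the $K_j$, the remainders satisfy
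\begin{gather*}
\|E_0\|_{C^1}\le CK_1K_3\delta,\qquad\|E_1\|_{C^1}\le C\bigl(K_1^{-1}+K_3\delta\bigr),\\
\|E_2\|_{C^1}\le CK_1/K_2,\qquad\|E_3\|_{C^1}\le C\bigl(K_2/K_3+K_3\delta\bigr).
\end{gather*}

Take $K_1$ large, and in particular larger than the constant in \eqref{eq:limsup}. Then take $K_2/K_1$ and $K_3/K_2$ large, and finally $\delta_0$ small. We can thereby arrange that $E_1,E_2,E_3$ are bounded by $\frac12$ and are $\frac12$-Lipschitz for the norm $\max\{\|\theta\|,|w|\}$. It follows that $\|w_j^+\|\le1-\nu_j/2$ on $\mathcal T$. So $\mathcal T$ is mapped into its interior, and by \eqref{eq:limsup} every trajectory from $\mathcal U$ enters it.

\paragraph{Step 4: the invariant torus.}
Let $\mathcal A=\bigcap_kT^k(\mathcal T)$. This is a decreasing intersection of compact sets, and it lies in the interior of $\mathcal T$. Hence it is invariant and asymptotically stable, and it attracts $\mathcal T$ and therefore $\mathcal O$. It is also invariant under shifts of $\varphi$, which we suppress.

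Lift $\theta$ to $\RR^d$ and put $\nu=\min_j\nu_j$. For two points of $\mathcal T$ with differences $(\Delta\theta,\Delta w)$, let $D=\max\{\|\Delta\theta\|,|\Delta w|\}$. By \eqref{eq:scaled},
\begin{equation}\label{eq:cone}
|\Delta w^+|\le(1-\nu/2)D,\qquad\|\Delta\theta^+-\Delta\theta\|\le C\tau D .
\end{equation}
Since $\tau/\nu\le C\mu$, we may assume that the constant $C\tau$ in \eqref{eq:cone} is at most $\nu/2$. The condition $|\Delta w|\le\|\Delta\theta\|$ is then preserved by $T$.

Suppose that two points of $\mathcal A$ have $|\Delta w|>\|\Delta\theta\|$. For every $k$, they are the endpoints of orbit segments of length $k$ in $\mathcal T$. The same strict inequality must hold all along these segments, so \eqref{eq:cone} gives $|\Delta w|\le2(1-\nu/2)^k$ at the endpoints. Letting $k\to\infty$ is a contradiction. Hence $\mathcal A$ is the graph of a $1$-Lipschitz function $w(\theta)$ over a subset of $\TT^d$.

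The $\theta$ component of $T^k(\theta,0)$ is a map of $\TT^d$ homotopic to the identity, so it is onto. Each fiber $\{\theta=\text{const}\}$ therefore meets every $T^k(\mathcal T)$, and by compactness it meets $\mathcal A$. So the graph is defined over all of $\TT^d$.

Equation \eqref{eq:scaled} now gives \eqref{eq:euler}, and on $\mathcal A$ the error $E=E_0(\theta,w(\theta))$ is $C\delta$-Lipschitz. On $\mathcal T$, the quantity $\|z\|^2$ is comparable to $\rho$ and hence to $\mu$. Also $\|u-r\,g(\varphi,\theta)u_*\|\le C\delta r$ there, so $\arg(u_{\mathbf e_j}/u_0)$ is within $C\delta$ of $\theta_j$. This proves parts 2 and 3. \qed

\subsection{Proof of Theorem~\ref{thm:chaos}}
We use the classical fact that the suspension of the Smale--Williams solenoid is a hyperbolic attractor of a smooth flow, with a nontrivial unstable bundle \citep{Smale67,KH}. Embed this flow in some $\TT^d$ and make the normal directions contracting. Take a Lyapunov function for the attractor and a field of cones around its unstable bundle. We obtain a smooth field $X$, a smooth function $V$ on $\TT^d$ with $\min V=0$, a time $t_0>0$, and a continuous field of closed cones with nonempty interior on $\Omega=\{V\le1\}$, such that:
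\begin{enumerate}
\item[(i)] $\nabla V\cdot X<0$ wherever $\frac12\le V\le1$.
\item[(ii)] On $\Omega$, the derivative of the time-$t_0$ map sends each nonzero vector of a cone into the interior of the cone at the image point, and more than doubles its length.
\end{enumerate}
Both conditions are open in the $C^1$ topology, so we may take $X$ to be a trigonometric polynomial. Consider the corresponding program \eqref{eq:program}, and suppose first that $\mu>0$.

\paragraph{The angles remain in $\Omega$.}
On the set $\mathcal U$ from Section~\ref{app:main}, let $W=V(\theta)+\beta\|v\|$, with $0<\beta\le1$. Where $\frac12\le V\le1$, condition (i), \eqref{eq:theta} and \eqref{eq:contract} give
\[
W^+-W\le-cs\rho^2+Cs\rho(\rho+\|v\|)\sigma-c\beta s\rho\|v\|+C\beta s\rho^2 .
\]
Choose $\beta$ small, and then choose $\mathcal U$ and $\delta_0$ so that $\sigma$ is much smaller than $\beta$. The right side is then nonpositive. Where $V<\frac12$, we have $W^+<1$, because $\|v\|$ and the step in $\theta$ are small. Hence $\mathcal U\cap\{W\le1\}$ is forward invariant. It contains a fixed open ball $\mathcal O'$ for all small $\delta$. A trajectory from $\mathcal O'$ has $\theta\in\Omega$ at all times, and it enters $\mathcal T$ at some time $k_0$.

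\paragraph{Expansion.}
At $z_{k_0}$, take a tangent vector with components $(\xi_\theta,\xi_w)$, where $\xi_w=0$ and $\xi_\theta\ne0$ lies in the cone of (ii). The infinitesimal form of \eqref{eq:cone} shows that its images satisfy $|\xi_w|\le\|\xi_\theta\|$. Differentiating \eqref{eq:scaled} then gives
\[
\bigl\|\xi_\theta^+-\xi_\theta-\tau\nabla X(\theta)\xi_\theta\bigr\|\le C\tau\delta\|\xi_\theta\| .
\]
Let $K=\lceil t_0/\tau\rceil$. By Gronwall's inequality, $K$ iterations reproduce the time-$t_0$ map of $X$ up to $C\delta$, and its action on $\xi_\theta$ up to $C\delta\|\xi_\theta\|$. By (ii) and compactness, for small $\delta$ each block of $K$ iterations returns $\xi_\theta$ to the cone and multiplies its length by at least $3/2$. Within a block, the length changes by a bounded factor.

For fixed $(s,\alpha)$, the function $\theta(z)$ has bounded derivative on the compact set $\mathcal T$. So the tangent vector grows at least at this exponential rate in the original coordinates. Moreover, $\nabla T=I+O(s)$ is invertible on $\mathcal U$, so our vector is the image of a tangent vector at $z_0$. Therefore
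\[
\liminf_{k\to\infty}\frac1k\log\|\nabla T^k(z_0)\|\ge\frac{\log(3/2)}K\ge c\,s\mu^2\qquad\text{for all }z_0\in\mathcal O' .
\]

\paragraph{Most initializations.}
The ball $\mathcal O'$ has Gaussian measure $p>0$, independent of $(s,\alpha)$. Take the direct sum of $J$ copies of the program, where $(1-p)^J\le\gamma/2$. This is again a strictly convex quartic program with linear constraints, and the method acts separately on each block. Choose $R$ such that $\{\|z\|>R\}$ has Gaussian measure at most $\gamma/2$ in the product space.

Let $\mathcal S$ consist of the points of norm at most $R$ with at least one block in $\mathcal O'$. The blocks of a standard Gaussian vector are independent, so $\mathcal S$ has measure at least $1-\gamma$. Part 1 of Theorem~\ref{thm:main}, applied to each block, gives boundedness on $\mathcal S$, and convergence when $\mu\le0$. When $\mu>0$, a block that starts in $\mathcal O'$ supplies the positive exponent. \qed

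\subsection{Proof of Proposition~\ref{prop:degree}}
If $L$ has degree at most three, then $\nabla^2_{xx}L$ and $-\nabla^2_{yy}L$ are affine functions of $(x,y)$. They are positive semidefinite everywhere, and a nonnegative affine function is constant, so both are constant. Every third derivative of $L$ involves two $x$ variables or two $y$ variables, and hence vanishes. Thus $F$ is affine, and so is every map in Definition~\ref{def:method}. \qed

\end{document}
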